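# A sharp limit on the number of centres for ensemble estimation with prospective doubly-censored data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The ensemble estimator of Shin et al. (2020) fits the current status and left-truncated factors of a cohort likelihood separately and averages the results. We determine how many centres this strategy can accommodate in a proportional hazards model with one baseline hazard per centre. There are $n$ subjects in $K$ centres of equal and growing size. Covariates are bounded and nondegenerate, hazards are bounded above and below, follow-up has a minimum length, and the covariate distribution is Lipschitz in a continuous enrollment age. In an example satisfying these conditions, the ensemble of maximum likelihood estimators is not root-$n$ consistent once $K/n^{1/4}\to\infty$. A different current status estimator restores the usual limit distribution when $K=o(n^{3/4})$. This condition is necessary for that factor to yield any estimator with a centred normal limit at rate root-$n$, uniformly over the model. If $K/n^{3/4}\to\infty$, no choice of current status estimator or weight has smaller local minimax risk than discarding the prevalent cases. The loss is caused by fitting the factors separately: reading each subject's status at the next point of a fine age grid removes it whenever the centre size grows faster than $\log n$.

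*Some key words*: Current status data; Incidental parameter; Likelihood factorization; Minimax lower bound; Stratified Cox model.

## 1. INTRODUCTION

Cox (2001) proposed combining the estimates obtained from the factors of a likelihood by generalized least squares. Shin et al. (2020) developed a semiparametric version, called ensemble estimation. Their main application is a prospective cohort in which some subjects have had the event before enrollment. Status at enrollment gives a current status likelihood (Huang, 1996), and follow-up gives a left-truncated right-censored likelihood. An attraction of the method is that the two factors may estimate the baseline hazard at different rates. The authors also suggest its use in meta-analysis, for a fixed number of studies.

With many studies, clinics or regions, each having its own baseline hazard, small biases accumulate. For finite-dimensional stratum parameters this is the problem of Neyman & Scott (1948), and it can be corrected to high order. With $K$ strata of size $m$, modified profile likelihood allows $K=o(m^3)$ (Sartori, 2003). Projected scores (Waterman & Lindsay, 1996) combined with sample splitting allow $K$ to be any fixed power of $m$ (Bonhomme et al., 2024). Results with a nonparametric component and many subsamples include those of Zhao et al. (2016) and Banerjee et al. (2019), where the unknown function is common to the subsamples. Li & Li (2025) study the fusion of current status and right-censored samples for estimating survival probabilities. We know of no earlier necessary and sufficient condition on the number of strata for current status regression.

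We give such a condition and derive its consequences for ensembles. If the covariate distribution is Hölder of order $\alpha\in(0,1]$ in the enrollment age, the condition is
$$K=o(m^{1+2\alpha}),\qquad\text{equivalently}\qquad K=o\{n^{(1+2\alpha)/(2+2\alpha)}\}. \tag{1}$$
Under (1), a suitable ensemble uses all the information in each factor. When $K$ is of larger order, the current status factor adds nothing to the local minimax performance of an ensemble. An estimator that borrows a vanishing stretch of follow-up still recovers all of that factor's information, provided $m/\log n\to\infty$.

The lower bound adapts the mixture method of Robins et al. (2009). As in Shen et al. (2020), the perturbation is finer than the spacing of the observations. The upper bound combines comparisons among neighbouring observations (Yatchew, 1997) with higher-order orthogonal scores (Waterman & Lindsay, 1996; Robins et al., 2008; Bonhomme et al., 2024). Proofs are in the Supplementary Material at the end of the paper.

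## 2. MULTICENTRE FRAMEWORK

### 2.1. *Model and Conditions*

There are $n=Km$ independent subjects, $m$ in each of $K$ centres. Throughout, $m\to\infty$ and the dimension $p$ is fixed. In centre $k$, the covariate $X\in\mathbb R^p$, enrollment age $C$ and censoring age $R$ have joint law $G_k$, and the event age $T$ satisfies
$$\mathrm{pr}(T>t\mid X,C,R)=\exp\{-H_k(t)e^{\beta^{\mathrm T}X}\}.$$
We observe $X$, $C$ and $\delta=1(T\le C)$. If $\delta=0$, we also observe $T\wedge R$ and $1(T\le R)$. The current status data $D_n$ consist of the centre labels and the triples $(X,C,\delta)$.

Ages are scaled so that $1\le C\le2$ and $R\le3$. Fix $M\ge10$ and $\alpha\in(0,1]$. Let $\mathcal P_n$ contain all $(\beta,H_1,G_1,\ldots,H_K,G_K)$ that satisfy the following conditions in every centre.

*Condition* 1. We have $|\beta|\le M$ and $|X|\le M$. The function $H_k$ is absolutely continuous, with $H_k(0)=0$ and $1/M\le H_k'\le M$ on $[0,3]$.

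*Condition* 2. The density of $C$ lies between $1/M$ and $M$ on $[1,2]$. The eigenvalues of $\mathrm{var}(X\mid C=c)$ are at least $1/M$. The laws of $X$ given $C=c$ and given $C=c'$ are within $M|c-c'|^\alpha$ in total variation.

*Condition* 3. We have $R\ge C+1/M$.

Limits are uniform over $\mathcal P_n$ unless a smaller set is specified.

A *reference point* $P_0=(\beta_0,H_0,G_0)$ has all centres alike and satisfies the conditions with $(M/2,1)$ in place of $(M,\alpha)$. Sets $\mathcal N_n\subset\mathcal P_n$ *shrink to* $P_0$ if $\beta\to\beta_0$, $H_k'/H_0'\to1$ and $dG_k/dG_0\to1$, uniformly over their members, the centres and the arguments.

### 2.2. *Component Scores and Ensembles*

For a subject in centre $k$, put $u=H_k(C)e^{\beta^{\mathrm T}X}$, $F=1-e^{-u}$ and $\omega(u)=u^2/(e^u-1)$. Let $Y(t)=1(C<t\le T\wedge R)$, and let $N(t)$ count an event observed during follow-up. The efficient scores of the two factors are
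$$\ell_1=\{X-\mu_{1k}(C)\}\frac{u(\delta-F)}{F},\qquad \ell_2=\int\{X-\mu_{2k}(t)\}\{dN(t)-Y(t)e^{\beta^{\mathrm T}X}dH_k(t)\},$$
where
$$\mu_{1k}(c)=\frac{E\{X\omega(u)\mid C=c\}}{E\{\omega(u)\mid C=c\}},\qquad \mu_{2k}(t)=\frac{E\{XY(t)e^{\beta^{\mathrm T}X}\}}{E\{Y(t)e^{\beta^{\mathrm T}X}\}},$$
and $0/0=0$. Let $I_j$ be the average of $E(\ell_j\ell_j^{\mathrm T})$ over centres. Under Conditions 1–3, the scores are bounded and the eigenvalues of $I_1$ and $I_2$ are bounded away from zero. Also, $E(\ell_2\mid X,C,\delta)=0$.

An ensemble has the form
$$\hat\beta=(\hat I_1+\hat I_2)^{-1}(\hat I_1\hat\beta_1+\hat I_2\hat\beta_2). \tag{2}$$
The counterpart of Assumptions 1–2 of Shin et al. (2020) is
$$n^{1/2}(\hat\beta_j-\beta)=I_j^{-1}n^{-1/2}\sum_{i=1}^n\ell_{ji}+o_p(1),\qquad \hat I_j=I_j+o_p(1). \tag{3}$$
If (3) holds for $j=1,2$, Lindeberg's theorem gives
$$n^{1/2}(I_1+I_2)^{1/2}(\hat\beta-\beta)\to N(0,\mathrm{Id}) \tag{4}$$
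in distribution. We take (4) as the benchmark. We do not assume that $I_1+I_2$ is the information in the full likelihood, which can be larger when a nuisance parameter is shared (Lin & Zeng, 2010).

### 2.3. *Ensembles of Maximum Likelihood Estimators*

The follow-up factor places no restriction on $K$.

PROPOSITION 1. *The stratified partial likelihood estimator, with its observed information divided by $n$, satisfies* (3) *for $j=2$.*

The current status factor behaves differently.

PROPOSITION 2. *Let $\beta=0$, $H_k(t)=t$ and $R=3$. Let $C$ be uniform on $[1,2]$, and let $X$ be binary with $\mathrm{pr}(X=1\mid C)=C/3$. Let $\hat\beta_1$ maximize the current status likelihood over $|\beta|\le M$ and nondecreasing $H_1,\ldots,H_K$. If $K/n^{1/4}\to\infty$, then $\mathrm{pr}(\hat\beta_1\le-cm^{-2/3})\to1$ for some $c>0$.*

In this example, combining $\hat\beta_1$ with the partial likelihood estimator, using consistent weights, gives $n^{1/2}\hat\beta\to-\infty$ in probability. Variable selection is affected too. With one covariate, the modified Bayes information criterion of Shin et al. (2020) retains it whenever $(\hat I_1+\hat I_2)\hat\beta^2>(\log n)/n$. It therefore selects this null covariate with probability tending to one if $K/(m^{1/3}\log n)\to\infty$.

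## 3. THE THRESHOLD FOR ENSEMBLE ESTIMATION

### 3.1. *Lower Bound*

Write $W_s(v)=\min(|v|^2,s)$ for truncated squared error.

THEOREM 1 (LOWER BOUND). (i) *If* (1) *fails, no estimator $\hat\beta_1$ based on $D_n$ satisfies $n^{1/2}\Sigma^{-1/2}(\hat\beta_1-\beta)\to N(0,\mathrm{Id})$ uniformly over $\mathcal P_n$. Here $\Sigma$ may depend on $n$ and on the parameters, with eigenvalues in a fixed compact subset of $(0,\infty)$.*

*Suppose next that $K/m^{1+2\alpha}\to\infty$. For every reference point $P_0$ there are sets $\mathcal N_n$ shrinking to $P_0$ such that the following hold for every $s>0$.*

(ii) *Every estimator based on $D_n$ has $\sup_{\mathcal N_n}\mathrm{pr}(n^{1/2}|\hat\beta_1-\beta|>s)\to1$.*

(iii) *Let $(\hat\beta_2,\hat I_2)$ satisfy* (3)*. Let $\hat\beta_1$ and the nonnegative definite matrix $\hat I_1$ be arbitrary functions of $D_n$. Then the ensemble* (2) *satisfies*
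$$\liminf_{n\to\infty}\ \sup_{\mathcal N_n}E\,W_s\{n^{1/2}(\hat\beta-\beta)\}\ \ge\ E\,W_s(Z),\qquad Z\sim N\{0,I_2(P_0)^{-1}\}. \tag{5}$$
*So does every estimator $\Phi_n(D_n,\hat\beta_2)$ that is uniformly Lipschitz in its second argument.*

(iv) *Enlarge $\mathcal N_n$ by allowing the follow-up factor a separate baseline satisfying Condition* 1*. Then* (5) *holds for every estimator based on the full data.*

By Proposition 1, equality holds in (5) for the partial likelihood estimator alone. Part (iii) thus gives the exact local minimax risk among ensembles. Part (iv) shows that any improvement must use the fact that the two factors have the same baseline.

### 3.2. *Block Estimation*

We first define a corrected score for a block of $L$ subjects with covariates $x_i$ and statuses $\delta_i$. It depends on a regression vector $b$, a working value $\lambda$ of the cumulative baseline hazard, and an order $q$ with $2\le q\le L/2$. Put
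$$F_i(z)=1-\exp(-ze^{b^{\mathrm T}x_i}),\qquad u_i=\lambda e^{b^{\mathrm T}x_i},\qquad \bar x=\frac{\sum_i\omega(u_i)x_i}{\sum_i\omega(u_i)},\qquad a_i=\frac{(x_i-\bar x)u_i}{F_i(\lambda)}.$$
The uncorrected score is $S=\sum_ia_i\{\delta_i-F_i(\lambda)\}$.

Let $f_i(z)=F_i(z)-F_i(\lambda)$. For sequences $\sigma$ of distinct indices, define recursively
$$\varphi_\emptyset(z)=\frac1L\sum_ia_if_i(z),\qquad \varphi_{\sigma i}(z)=\frac{\varphi_\sigma(z)-\varphi_\sigma(\lambda)}{f_i(z)}, \tag{6}$$
with the value at $z=\lambda$ defined by continuity. Let $U_r$ be the average of $\varphi_\sigma(\lambda)\prod_{i\in\sigma}\{\delta_i-F_i(\lambda)\}$ over all $\sigma$ of length $r$. The corrected score is
$$\psi(b)=S-\Gamma,\qquad \Gamma=L\sum_{r=2}^qU_r .$$

To obtain working values, put
$$\rho=(\log n)/m,\qquad d=\rho^{1/20},\qquad m_0=\lceil m\rho^{1/2}\rceil,\qquad \nu=m^{1+\alpha}/n^{1/2}.$$
Condition (1) says that $\nu\to\infty$. From the first $m_0$ subjects of centre $k$, compute $(\tilde\beta_k,\tilde H_k)$ by least squares regression of $\delta$ on $1-\exp\{-H(C)e^{b^{\mathrm T}X}\}$. The minimum is taken over a smallest $d^3$-net of the pairs $(b,H)$ allowed by Condition 1, using the supremum norm on $[1,2]$ for $H$. Divide the other subjects of each centre into blocks in one of two ways, discarding incomplete blocks.

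*Enrollment blocks.* Take $L=\lceil\log\nu\rceil$ and $q=\lfloor L^{1/2}\rfloor$. Sort the subjects by $C$ and form consecutive blocks. Let $\lambda$ be the value of $\tilde H_k$ at the smallest age in the block.

*Grid blocks.* Take $L=m_0$ and $q=\lceil\log n\rceil$. Divide $[1,2]$ into $\lceil1/d\rceil$ equal cells, and round $C$ up to the end $C^*$ of its cell. Form blocks, in index order, from subjects with the same $C^*$. Use $\lambda=\tilde H_k(C^*)$ and the statuses $1(T\le C^*)$. These are observed for large $n$, by Condition 3.

In either case, let $\Psi_n(b)$ be the sum of $\psi(b)$ over all blocks. Let $\hat\beta_1$ minimize $|\Psi_n(b)|$ subject to $|b-\tilde\beta_1|\le d$. Let $\hat I_1$ be $n^{-1}\sum\omega(u_i)(x_i-\bar x)^{\otimes2}$, summed over all blocks and evaluated at $\hat\beta_1$.

### 3.3. *Theoretical Properties*

THEOREM 2 (ATTAINMENT). *Under* (1)*, the estimator using enrollment blocks depends only on $D_n$ and satisfies* (3) *for $j=1$, uniformly over $\mathcal P_n$. Its ensemble with the partial likelihood estimator satisfies* (4)*.*

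Together with Theorem 1(i), this shows that a current status estimator satisfying (3) exists if and only if (1) holds. For $\alpha=1$ the condition is $K=o(n^{3/4})$.

THEOREM 3 (RECOVERY FROM FOLLOW-UP). *If $m/\log n\to\infty$, the estimator using grid blocks satisfies* (3) *for $j=1$, uniformly over $\mathcal P_n$. Combining it with the partial likelihood estimator by* (2) *gives* (4)*.*

The influence function in Theorem 3 involves only the status at enrollment, and the follow-up borrowed from each subject has length at most $d\to0$. The borrowed data make the inspection ages within a block exactly equal, which removes the bias.

Suppose that $K/m^{1+2\alpha}\to\infty$ and $m/\log n\to\infty$. On the sets $\mathcal N_n$, the minimax ensemble then has limiting variance $I_2^{-1}$, whereas Theorem 3 gives $(I_1+I_2)^{-1}$.

This gap occurs even where information is exactly additive. Let $\beta_0=0$ and let $X$ be independent of $(C,R)$. Then $\ell_1+\ell_2$ is the score of the path $\beta\mapsto(\beta,H_0e^{-\beta^{\mathrm T}EX})$, so it is the full efficient score. The ratio of the two variances is
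$$1+\frac{E\,\omega\{H_0(C)\}}{\mathrm{pr}(C<T\le R)}.$$
It is about five if prevalence is near 40% at all enrollment ages and 9% of subjects have an event during follow-up. These are roughly the overall proportions in the cohort analysed by Shin et al. (2020).

## 4. DISCUSSION

With a fixed number of centres, the slow rate at which current status data estimate the baseline does not affect the first-order behaviour of an ensemble. With many centres it does. The maximum likelihood version can fail beyond $n^{1/4}$ centres. In the Lipschitz case, better component estimators extend the range to $o(n^{3/4})$ and no further.

The threshold belongs to the class of bounded hazards, and further smoothness assumptions could raise it. We have not determined the minimax risk when $K$ is of exactly the threshold order. Nor do we prove that maximum likelihood is valid throughout $K=o(n^{1/4})$. The block estimators were tuned to make the proofs simple, and their finite-sample performance has not been studied.

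## SUPPLEMENTARY MATERIAL

The letters $A$ and $c$, when used as constants, are positive, depend only on $M$, $p$ and $\alpha$, and may change from line to line.

### S1. *Proof of Proposition* 1

Write $w_i=e^{\beta^{\mathrm T}X_i}$. In centre $k$, let $S_k(t)=\sum_iY_i(t)w_i$. Let $\bar X_k(t)$ and $V_k(t)$ be the mean and covariance of the covariates under the weights $Y_i(t)w_i$.

Given the set at risk at age $t$, its vectors $w_i\{X_i-\mu_{2k}(t)\}$ are independent, bounded and centred. Also, $S_k(t)$ is at least $c$ times their number. Hence
$$E\{S_k(t)|\bar X_k(t)-\mu_{2k}(t)|^2\}\le A.$$
The partial likelihood score differs from $\sum_i\ell_{2i}$ by a sum of martingale integrals with integrands $\bar X_k-\mu_{2k}$. The difference therefore has second moment at most $AK=o(n)$.

The observed information at $\beta$ is $\sum_k\int V_kS_k\,dH_k+O_p(n^{1/2})$. Since
$$V_kS_k=\sum_iY_iw_i(X_i-\mu_{2k})^{\otimes2}-S_k(\bar X_k-\mu_{2k})^{\otimes2},$$
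it equals $nI_2+O_p(n^{1/2}+K)$. The log partial likelihood is concave and its third derivatives are bounded by $An$. Taylor expansion now gives (3). ∎

### S2. *Proof of Proposition* 2

The loglikelihood is jointly concave in $b$ and the values $\log H_k(C_i)$, so the profile loglikelihood $\mathrm{pl}(b)$ is concave. At $b=0$, the fitted probabilities $\hat F_i$ are the isotonic regression of $\delta$ on $C$ within each centre.

Let $g(b)$ be the loglikelihood with the baselines fixed at this fit. Then $g\le\mathrm{pl}$, with equality at zero, so $G=g'(0)$ is the only supergradient of $\mathrm{pl}$ at zero. We have
$$G=\sum_iX_ie_i,\qquad e_i=\frac{-\log(1-\hat F_i)}{\hat F_i}(\delta_i-\hat F_i),$$
where $e_i=0$ if $\hat F_i\in\{0,1\}$. Subjects with such fitted values contribute nothing to $g$.

On each level set, $\hat F$ is the mean of the $\delta_i$. It follows that $\sum|e_i|$, $\sum e_i^2$ and $\sum_{\delta_i=0}|\log(1-\hat F_i)|$ are at most $An$. The function $\log\{1-\exp(-e^y)\}$ has a bounded second derivative. Thus $|G|\le A_0n$ and $g''\ge-A_0n$ on $[-1,1]$, for some constant $A_0$. Evaluating $g$ at $G/(A_0n)$ gives
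$$G\hat\beta_1\ \ge\ \mathrm{pl}(\hat\beta_1)-\mathrm{pl}(0)\ \ge\ G^2/(2A_0n). \tag{7}$$

Given all ages and statuses, the $X_i$ are independent with means $C_i/3$. Hence
$$G=\tfrac13\sum_iC_ie_i+O_p(n^{1/2}).$$

Consider one centre, sorted by age. The sum $V_j=\sum_{i\le j}(\delta_i-\hat F_i)$ is the gap between the cumulative sum diagram and its greatest convex minorant. It is nonnegative and vanishes at the ends of level sets. The weight in $e_i$ is at least one and is constant on level sets. Therefore $\sum_{i\le j}e_i\ge V_j$ and $\sum_{i\le m}e_i=0$. Summation by parts yields
$$\sum_iC_ie_i\le-\sum_{j<m}(C_{j+1}-C_j)V_j .$$

Gaps of this kind were studied by Durot & Tocquet (2003); we need only an elementary bound. Let $r=\lfloor m^{2/3}\rfloor$. For $r\le j\le m-r$, convexity of the minorant gives $V_j\ge Z_j/2$, where
$$Z_j=\sum_{i=j-r+1}^j(\delta_i-\delta_{i+r}).$$
Consequently $\sum_iC_ie_i\le-r^{1/2}J/2$, where
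$$J=\sum_{j=r}^{m-r}(C_{j+1}-C_j)\,1(Z_j\ge r^{1/2})\in[0,1].$$

With probability tending to one, $\max_i(C_{i+r}-C_i)\le2r/m$ and $C_{m-r+1}-C_r\ge1/2$. Given such ages, $Z_j$ has mean at least $-2r^2/m\ge-2r^{1/2}$ and variance at least $r/5$. The Berry–Esseen theorem gives $\mathrm{pr}(Z_j\ge r^{1/2}\mid C_1,\ldots,C_m)\ge c$ for large $m$. Hence $EJ\ge c$.

The variables $J$ from different centres are independent, and $K\to\infty$. By Chebyshev's inequality,
$$G\le-cKm^{1/3}+O_p(n^{1/2}).$$
The first term dominates because $K^3/m=K^4/n\to\infty$. The result follows from (7). ∎

### S3. *Proof of Theorem* 1

LEMMA 1. *Fix a reference point. There is $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and each $b\in\mathbb R^p$ with $\nu|b|\le\eta^5$, there is a prior on $\mathcal P_n$ under which*
$$\beta=\beta_0+n^{-1/2}b,\qquad |H_k'/H_0'-1|\le A\eta,\qquad |dG_k/dG_0-1|\le A\eta,$$
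*and the law of $R$ given $(X,C)$ is that under $G_0$. The resulting mixture laws $Q_b$ of $D_n$ satisfy*
$$\|Q_b-Q_0\|_{\mathrm{TV}}\le A\eta^{1/2}|b|.$$

*Proof.* Put $h=\eta/m$, $\epsilon=\eta h^\alpha$ and $t=n^{-1/2}b$. The restriction on $b$ gives $|t|\le\eta^3h^{1+\alpha}$. Hence
$$|t|/\epsilon\le\eta^2h,\qquad |t|^2/\epsilon^2\le\eta|t|. \tag{8}$$

Let $\chi(y)=\cos(\pi y/2)1(|y|<1)$, so that $\sum_{j\in\mathbb Z}\chi(y-j)^2=1$. Take independent $\xi_{kj}$, uniform on $\{-1,1\}^p$, and set
$$\zeta_k(c)=\sum_j\xi_{kj}\chi(c/h-j).$$
At every age, $\zeta_k$ has mean zero and identity covariance. It is bounded by $A$ and has Lipschitz constant at most $A/h$. Its values at ages at least $2h$ apart involve disjoint sets of signs.

The function $\mu(c)=E_0(X\mid C=c)$ is Lipschitz. Define
$$\frac{dG_k}{dG_0}=1+\epsilon\,\zeta_k(c)^{\mathrm T}\{x-\mu(c)\},\qquad \log\frac{H_k(c)}{H_0(c)}=-t^{\mathrm T}\{\mu(c)+\zeta_k(c)/\epsilon\}\quad(1\le c\le2).$$
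Extend $H_k/H_0$ continuously by constants outside $[1,2]$. The law of $C$, and that of $R$ given $(X,C)$, are unchanged.

By (8), $\log(H_k/H_0)$ and its derivative are bounded by $A\eta$. Between ages $c$ and $c'$, the density ratio changes by at most
$$A\epsilon\min(1,|c-c'|/h)\le A\eta|c-c'|^\alpha.$$
The stated bounds on $H_k'$ and $G_k$ follow, and Conditions 1–3 hold if $\eta_0$ is small.

Now condition on all enrollment ages, whose law does not depend on $b$. Link two subjects in the same centre if their ages differ by less than $2h$. Under each mixture, the resulting connected clusters are independent.

Consider a cluster of $r$ subjects. Write $y_i=x_i-\mu(C_i)$ and $\zeta_i=\zeta_k(C_i)$. The log cumulative hazard of subject $i$ is shifted from its value under $P_0$ by
$$s_i=t^{\mathrm T}y_i-t^{\mathrm T}\zeta_i/\epsilon.$$
By (8), $s_i^2\le A\eta|t|$. Let $v_i$ be the bounded score $u(\delta-F)/F$ of that subject under $P_0$. Relative to $P_0$, the covariates and statuses of the cluster have density
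$$q_b=E_\xi\prod_{i=1}^r(1+\epsilon\zeta_i^{\mathrm T}y_i)\{1+s_iv_i+O(s_i^2)\}.$$
In particular, $q_0=E_\xi\prod_i(1+\epsilon\zeta_i^{\mathrm T}y_i)\ge2^{-r}$, and
$$q_b-q_0=\sum_iv_i\,E_\xi\Big\{s_i\prod_j(1+\epsilon\zeta_j^{\mathrm T}y_j)\Big\}+O(A^r\eta|t|).$$

For $r=1$, the expectation is $t^{\mathrm T}y_1-t^{\mathrm T}y_1=0$. For $r\ge2$ it is $O(A^r|t|)$, because $E\zeta_i=0$ and the product is $1+O(A^r\epsilon)$. The squared Hellinger distance is bounded by the chi-squared divergence. It is therefore at most $A\eta^2|t|^2$ for a singleton, and at most $A^r|t|^2$ for a larger cluster.

A cluster of size $r$ is an increasing chain of ages with gaps below $2h$. The expected number of such clusters is thus at most $Km^r(2Mh)^{r-1}=n(2M\eta)^{r-1}$. Squared Hellinger distance is subadditive over products. After averaging over the ages, its value between $Q_b$ and $Q_0$ is at most
$$n|t|^2\Big\{A\eta^2+\sum_{r\ge2}A^r(2M\eta)^{r-1}\Big\}\le A\eta|b|^2 .$$
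Total variation distance is bounded by Hellinger distance. ∎

*Proof of* (i). Along a subsequence, $\nu\le\bar\nu$ for some $\bar\nu\ge1$. Take any reference point, such as the example in Proposition 2. Fix a small $\eta$ and a vector $b$ with $|b|=\eta^5/\bar\nu$.

Suppose the estimator exists, and let $\sigma^2$ bound the eigenvalues of $\Sigma$. Consider the event $b^{\mathrm T}(\hat\beta_1-\beta_0)>0$. By uniformity, its probability tends to $1/2$ under $Q_0$. Under $Q_b$, its lower limit is at least $\mathrm{pr}\{N(0,1)\le|b|/\sigma\}$, which exceeds $1/2+|b|/(3\sigma)$ for small $\eta$. Lemma 1 then gives $1/(3\sigma)\le A\eta^{1/2}$. This is false for small $\eta$.

For the remaining parts, $\nu\to0$. Take $\eta=\nu^{1/6}$, and let $\mathcal N_n$ be the union of the supports of the priors with $|b|\le\nu^{-1/6}$. These sets shrink to $P_0$, and for every fixed $r$,
$$\sup_{|b|\le r}\|Q_b-Q_0\|_{\mathrm{TV}}\to0. \tag{9}$$

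*Proof of* (ii). Choose $J$ fixed vectors $b$ more than $2s$ apart. The events $|n^{1/2}(\hat\beta_1-\beta_0)-b|\le s$ are disjoint, so one has $Q_0$-probability at most $1/J$. By (9), its probability under the corresponding $Q_b$ is at most $1/J+o(1)$. Since $J$ is arbitrary, the claim follows.

*Proof of* (iii). Write $I_{20}=I_2(P_0)$. For any vector $v$,
$$v^{\mathrm T}I_2v=K^{-1}\sum_k\int\min_aE\{Y(t)e^{\beta^{\mathrm T}X}(v^{\mathrm T}X-a)^2\}\,dH_k(t).$$
On $\mathcal N_n$, the measures in this formula are within a factor $1+o(1)$ of those under $P_0$. Hence $I_2\to I_{20}$ uniformly on $\mathcal N_n$.

Given $D_n$, the $\ell_{2i}$ are independent, centred and bounded. Their average conditional covariance is $I_{20}+o_p(1)$, by Chebyshev's inequality. By (3) and Lindeberg's theorem, the conditional law of $n^{1/2}(\hat\beta_2-\beta_0)$ is within $o_p(1)$ of $N(b,I_{20}^{-1})$ in bounded Lipschitz distance.

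The loss of $\Phi_n(D_n,\hat\beta_2)$ is a bounded, uniformly Lipschitz function of this vector. We may therefore replace the vector by a $N(b,I_{20}^{-1})$ variable independent of $D_n$, changing the risk by $o(1)$. Next average over the prior of Lemma 1, and use (9) to replace $Q_b$ by $Q_0$ for $|b|\le r$.

What remains is a randomized estimator of $b$ from one $N(b,I_{20}^{-1})$ observation. The minimax risk for that problem over $|b|\le r$ tends to $E\,W_s(Z)$ as $r\to\infty$ (van der Vaart, 1998, Ch. 8). This proves (5) for $\Phi_n$.

For the ensemble, let $\beta^\circ$ be (2) with $I_{20}$ in place of $\hat I_2$. It is Lipschitz in $\hat\beta_2$ with constant at most $\|I_{20}^{-1}\|\,\|I_{20}\|$, so it satisfies (5). Moreover,
$$\hat\beta-\hat\beta_2=\{\mathrm{Id}+(\hat I_1+\hat I_2)^{-1}(I_{20}-\hat I_2)\}(\beta^\circ-\hat\beta_2)=\{\mathrm{Id}+o_p(1)\}(\beta^\circ-\hat\beta_2).$$
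Since $n^{1/2}(\hat\beta_2-\beta)=O_p(1)$ and $W_s$ is constant outside a ball, the two losses differ by $o_p(1)$. They are bounded, so (5) holds for $\hat\beta$.

*Proof of* (iv). Let $\mu_{20}$ denote $\mu_{2k}$ under $P_0$. For given $b$, give the follow-up factor the baseline hazard $H_0'\exp(-n^{-1/2}b^{\mathrm T}\mu_{20})$. The law of the follow-up data given $D_n$ is then a Markov kernel $\Pi_b$ that does not involve the signs $\xi$. By (9), we may replace the joint law $Q_b\otimes\Pi_b$ by $Q_0\otimes\Pi_b$ for bounded $b$.

In the latter family, the loglikelihood ratio of $b$ to zero is
$$n^{-1/2}b^{\mathrm T}\sum_i\int(X_i-\mu_{20})(dN_i-Y_ie^{\beta_0^{\mathrm T}X_i}dH_0)-\tfrac12b^{\mathrm T}I_{20}b+o_p(1).$$
Under $b=0$ and given $\xi$, the summands are independent, bounded and centred, with average covariance tending to $I_{20}$. The family is thus locally asymptotically normal with information $I_{20}$. The local asymptotic minimax theorem bounds its risk below by that of the Gaussian shift problem above (van der Vaart, 1998, Ch. 8). This gives (5). ∎

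### S4. *Two Lemmas for Block Estimation*

LEMMA 2. *If $\rho\to0$, then with probability tending to one, $|\tilde\beta_k-\beta|\le Ad^{3/2}$ and $\sup_{[1,2]}|\tilde H_k-H_k|\le Ad$ for all $k$.*

*Proof.* The baselines are bounded and Lipschitz, so the net has at most $\exp(A/d^3)$ points. By Hoeffding's inequality, all empirical squared errors in all centres are within $d^3$ of their expectations, except with probability at most
$$2K\exp(Ad^{-3}-2m_0d^6)\le2n\exp(A\rho^{-3/20}-2\rho^{-1/5}\log n)\to0.$$
Each minimizer then has excess risk at most $Ad^3$. The derivative of $1-\exp(-e^y)$ is bounded below on the relevant range. Hence, for a new subject in centre $k$,
$$E\{(\tilde\beta_k-\beta)^{\mathrm T}X+\log\tilde H_k(C)-\log H_k(C)\}^2\le Ad^3.$$
Conditioning on $C$ and using Condition 2 gives $|\tilde\beta_k-\beta|^2\le Ad^3$. It follows that $\int_1^2(\tilde H_k-H_k)^2\le Ad^3$. Since $\tilde H_k-H_k$ is Lipschitz, its supremum norm is at most $Ad$. ∎

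LEMMA 3. *There are constants $r_0>0$ and $B$, depending only on $M$ and $p$, with the following properties. Let $\lambda\in[1/M,2M]$ and $|x_i|\le M$. Let $b$ be a complex vector within $r_0$ of the real ball of radius $M$.*

(a) *The functions $S$ and $\Gamma$ are holomorphic in $b$, and $|\psi|\le LB^q$. If every $\delta_i$ is replaced by $F_i(z)$, where $z$ is complex and $|z-\lambda|\le r_0$, then $|\psi|\le L(B|z-\lambda|)^{q+1}$.*

(b) *Suppose that the $\delta_i$ are independent and*
$$\max_i|E\delta_i-F_i(\lambda)|^2+2q/L\le\kappa^2\le B^{-2}.$$
*Then $E|\Gamma|\le BL\kappa^2$ and $E|\Gamma-E\Gamma|^2\le BL\kappa^2$.*

*Proof.* Choose $r_0$ so small that $F_i(\lambda)$, $L^{-1}\sum_i\omega(u_i)$ and $f_i(z)/(z-\lambda)$ are bounded above and below in modulus, and $|\delta_i-F_i(\lambda)|\le1$. The functions in (6) are then holomorphic. By induction and the maximum principle on $|z-\lambda|\le r_0$, we have $|\varphi_\sigma|\le A^{r+1}$ for sequences of length $r$. This gives the first bound in (a).

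Clearly $\varphi_\emptyset(\lambda)=0$. Also,
$$\varphi_\emptyset'(\lambda)=(L\lambda)^{-1}\sum_i\omega(u_i)(x_i-\bar x)=0,$$
so $\varphi_i(\lambda)=0$ for every $i$. Iterating (6) gives
$$\varphi_\emptyset(z)=\sum_{r=2}^q\varphi_{i_1\cdots i_r}(\lambda)\prod_{j\le r}f_{i_j}(z)+\varphi_{i_1\cdots i_{q+1}}(z)\prod_{j\le q+1}f_{i_j}(z).$$
Average this identity over sequences of length $q+1$. When $\delta_i=F_i(z)$, it shows that $\psi/L$ is the average of the last term. This proves (a).

For (b), put $e=\max_i|E\delta_i-F_i(\lambda)|$. In the expansion of $E|U_r|^2$, two sequences with $j$ indices in common contribute at most $A^{2r+2}e^{2(r-j)}$. Fix the first sequence and draw the second one index at a time. Each draw belongs to the first sequence with conditional probability at most $2q/L$. Therefore
$$E|U_r|^2\le A^{2r+2}(e^2+2q/L)^r\le A^{2r+2}\kappa^{2r}.$$

Next, $U_r$ is affine in each $\delta_i$. Its slope is $r/L$ times an average of the same kind, of order $r-1$, over the other $L-1$ subjects. The preceding bound applies to that average. The Efron–Stein inequality thus gives
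$$E|U_r-EU_r|^2\le L^{-1}r^2A^{2r+2}\kappa^{2r-2}.$$
Take square roots in both bounds and sum over $r\ge2$, with $B$ large enough that $A\kappa\le1/2$. ∎

### S5. *Proofs of Theorems* 2 *and* 3

In both theorems, $\rho\to0$, $L\to\infty$ and $q/L\to0$. Under (1) we also have, for large $n$,
$$n\le m^4,\qquad d\le m^{-1/21},\qquad L\le2\log m. \tag{10}$$

Let $\mathcal G$ be generated by the pilot data and all enrollment ages. The blocks and their working values are $\mathcal G$-measurable. Write $C_i^*$ and $\delta_i^*$ for the age and status used in a block. For enrollment blocks these are $C_i$ and $\delta_i$.

With probability tending to one, the bounds of Lemma 2 hold and the ages $C_i,C_i^*$ in each block lie in an interval of length $d$. The latter is automatic for grid blocks. For enrollment blocks, divide $[1,2]$ into $\lceil2/d\rceil$ equal intervals. Since $md/\log n\to\infty$, Chernoff's inequality shows that every interval in every centre contains more than $L$ nonpilot subjects, with probability tending to one. A block then meets at most two adjacent intervals. We work on this $\mathcal G$-measurable event.

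Each centre omits at most $m_0+L\lceil1/d\rceil=o(m)$ subjects. They are chosen by index and age alone, so their scores $\ell_1$ sum to $o_p(n^{1/2})$.

*Step* 1: *Bias.* We show that
$$\sum_{\rm blocks}|E\{\psi(\beta)\mid\mathcal G\}|=o_p(n^{1/2}),\qquad \max_{\rm blocks}|E\{\psi(\beta)\mid\mathcal G,X\}|=o(1), \tag{11}$$
where $X$ stands for all the covariates.

In a grid block, $E(\delta_i^*\mid\mathcal G,X)=F_i(z)$ with the common value $z=H_k(C^*)$. The score is affine in each status, so Lemma 3(a) bounds its conditional mean by $L(Ad)^{q+1}$. Since $q\ge\log n$ and $d\to0$, (11) follows.

Consider an enrollment block with ages $c_1\le\cdots\le c_L$ and span $\Delta=c_L-c_1$. Let $\Lambda(x;z_1,\ldots,z_L)$ be $\psi(\beta)$ with each $\delta_i$ replaced by $F_i(z_i)$. The conditional mean given $(\mathcal G,X)$ is its value at $z_i=H_k(c_i)$.

Write $A_L$ for any quantity bounded by $\exp(AL^{1/2})$. By Lemma 3(a), the first and second derivatives of $\Lambda$ in the $z_i$ are bounded by $A_L$. Taylor expansion about $\mathbf z=(z_1,\ldots,z_1)$ gives
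$$\Lambda(X;z_1,\ldots,z_L)=\Lambda(X;\mathbf z)+\sum_i\partial_i\Lambda(X;\mathbf z)(z_i-z_1)+O(A_L\Delta^2).$$
Lemma 3(a), and Cauchy's estimate on a circle of radius $d$, give
$$|\Lambda(X;\mathbf z)|+\Big|\sum_i\partial_i\Lambda(X;\mathbf z)\Big|\le L(Ad)^q. \tag{12}$$
As $|z_i-z_1|\le M\Delta\le Md$, the second assertion in (11) follows from (10).

For the first assertion we use symmetry. Suppose that all covariates in the block were drawn from the law of $X$ given $C=c_1$. Since $\psi$ is symmetric in the subjects, the expectations $E\,\partial_i\Lambda(X;\mathbf z)$ would be equal. By (12), each would be bounded by $(Ad)^q$. The actual joint law of the covariates is within $LM\Delta^\alpha$ of this one in total variation. Therefore
$$|E\{\psi(\beta)\mid\mathcal G\}|\le AL(Ad)^q+A_L\Delta^{1+\alpha}.$$

The span is at most $M$ times a sum of $L-1$ uniform spacings, so $E\Delta^{1+\alpha}\le A(L/m)^{1+\alpha}$. The sum over blocks is thus
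$$O\{n(Ad)^q\}+O_p(A_Ln^{1/2}/\nu).$$
The first term tends to zero by (10), because $q\to\infty$. The second is $o_p(n^{1/2})$, because $L=\lceil\log\nu\rceil$. This proves (11).

*Step* 2: *Linear expansion.* Given $\mathcal G$, the covariates in a block are independent. Their laws are within $Md^\alpha$ of one another, and $|\lambda-H_k(C_i)|\le Ad$. Hence, at $b=\beta$,
$$E\{|\bar x-\mu_{1k}(C_i)|^2\mid\mathcal G\}\le A(L^{-1}+d^{2\alpha}). \tag{13}$$
Also, $\mathrm{pr}(\delta_i^*\ne\delta_i\mid\mathcal G,X)\le Ad$. Comparing the coefficients of the statuses in $S$ and in $\sum_i\ell_{1i}$, with sums over the block, gives
$$\mathrm{tr}\,\mathrm{var}\Big(S-\sum_i\ell_{1i}\,\Big|\,\mathcal G,X\Big)\le A\sum_i|\bar x-\mu_{1k}(C_i)|^2+ALd .$$
Lemma 3(b) bounds the corresponding variance of $\Gamma$ by $AL(d^2+q/L)$. The scores $\ell_{1i}$ are centred given $(\mathcal G,X)$.

By (13) and the second part of (11), the variance of $\psi(\beta)-\sum_i\ell_{1i}$ given $\mathcal G$ is therefore $o(L)$, uniformly over blocks. The blocks are conditionally independent. The first part of (11) now gives
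$$\Psi_n(\beta)=\sum_{i=1}^n\ell_{1i}+o_p(n^{1/2}). \tag{14}$$

*Step* 3: *Derivative.* Direct differentiation gives
$$\nabla S=\sum_i(\nabla a_i)\{\delta_i^*-F_i(\lambda)\}-\sum_i\omega(u_i)(x_i-\bar x)^{\otimes2}.$$
Take $b=\beta$. Given $(\mathcal G,X)$, the terms in the first sum are bounded and independent, with means $O(d)$. Their total over all blocks is $o_p(n)$. By (13) and the law of large numbers, the second sum totals $nI_1+o_p(n)$. Both sums have derivatives bounded by $AL$ in each block, so these conclusions hold uniformly over $|b-\beta|\le2d$.

To handle $\Gamma$, put $\kappa_0=d+(q/L)^{1/2}$. On the complex polydisc of radius $4\kappa_0$ about $\beta$, Lemma 3(b) gives $E\{|\Gamma(b)|\mid\mathcal G,X\}\le AL\kappa_0^2$. Cauchy's integral formula then yields
$$E\Big\{\sup_{|b-\beta|\le2d}\|\nabla\Gamma(b)\|\,\Big|\,\mathcal G,X\Big\}\le AL\kappa_0=o(L).$$
Consequently
$$\sup_{|b-\beta|\le2d}\|n^{-1}\nabla\Psi_n(b)+I_1\|=o_p(1). \tag{15}$$

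*Step* 4: *Conclusion.* By Lemma 2, the ball defining $\hat\beta_1$ contains the ball of radius $d/2$ about $\beta$, and lies in the ball of radius $2d$. By (14), $n^{-1}\Psi_n(\beta)=O_p(n^{-1/2})=o_p(d)$.

By (15), with probability tending to one, the map $b\mapsto b+(nI_1)^{-1}\Psi_n(b)$ is a contraction of the smaller ball into itself. Thus $\Psi_n$ has a zero there, and so $\Psi_n(\hat\beta_1)=0$. Expanding this equation by (14) and (15) gives the first part of (3). Step 3 gives $\hat I_1=I_1+o_p(1)$. Finally, (4) follows from Proposition 1. ∎

## REFERENCES

BANERJEE, M., DUROT, C. & SEN, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47**, 720–757.

BONHOMME, S., JOCHMANS, K. & WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

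COX, D. R. (2001). Some remarks on likelihood factorization. In *State of the Art in Probability and Statistics*, pp. 165–172. Beachwood, Ohio: Institute of Mathematical Statistics.

DUROT, C. & TOCQUET, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* **39**, 217–240.

HUANG, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24**, 540–568.

LI, X. & LI, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.

LIN, D. Y. & ZENG, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* **97**, 321–332.

NEYMAN, J. & SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

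ROBINS, J., LI, L., TCHETGEN TCHETGEN, E. & VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Beachwood, Ohio: Institute of Mathematical Statistics.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. & VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

SARTORI, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90**, 533–549.

SHEN, Y., GAO, C., WITTEN, D. & HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

SHIN, S., LIU, Y., COLE, S. R. & FINE, J. P. (2020). Ensemble estimation and variable selection with semiparametric regression models. *Biometrika* **107**, 433–448.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

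WATERMAN, R. P. & LINDSAY, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1–13.

YATCHEW, A. (1997). An elementary estimator of the partial linear model. *Econ. Lett.* **57**, 135–143.

ZHAO, T., CHENG, G. & LIU, H. (2016). A partially linear framework for massive heterogeneous data. *Ann. Statist.* **44**, 1400–1437.
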